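# Symmetry breaking and selection of trajectories of optimal control problems via polynomial costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measure relaxations isolate one of the optimal trajectories of a symmetric control problem by minimizing an auxiliary polynomial cost over the optimal set. We determine the compact linear groups for which this is always possible. We consider polynomial problems with fixed final time, compact constraints, convex velocity–cost sets and a unique invariant optimal measure, allowing additional states fixed by the group. If the generalized Weyl group is a finite reflection group, one linear form selects a state trajectory in every such problem. For every other group we construct such a problem, with state constraints, in which no polynomial of any degree does. For finite groups, we then show that a bounded number of successive minimizations with random exponential weights succeeds almost surely.

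## 1 Introduction

Occupation measures turn a polynomial optimal control problem into a linear program [18], which can be approximated by the moment-SOS hierarchy [10]. Building on the static theory of [16], Augier, Henrion, Korda and Magron [2] reduced this hierarchy under a finite group of symmetries. The reduced problem returns an invariant measure, which mixes several optimal trajectories. To recover one of them, they minimize a second, non-invariant polynomial cost over the optimal measures. They assume that some polynomial makes this minimizer unique [2, Assumption 6], and the remark following that assumption asserts that such polynomials exist and are generic in large degree.

This paper asks for which groups the symmetry can really be broken by a polynomial. In static optimization there is no issue, since almost every linear form has a unique minimizer on a given compact subset of $\mathbb R^n$. In the dynamical setting, generic uniqueness is known for minimizing measures of Lagrangian systems [14, 3] and for regular control problems without state constraints [5]. These results perturb the cost in a Baire space of smooth functions, and they do not decide the question. We will see that the assertion of [2] fails in general, and that the groups for which it fails can be described exactly.

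Two of our tools have close antecedents. Sending each point to its representative in a Weyl chamber is classical [11, 15]. Malvetti, Dirr, vom Ende and Schulte-Herbrüggen [13, Theorem 3.8] applied this map to systems with fast controls on symmetric Lie algebras, and Section 5 adapts the idea to invariant problems. Successive minimization of exponentially weighted integrals is Krylov's selection procedure [9, 6], which in general uses infinitely many rounds. To our knowledge, the obstruction of Section 6, the resulting classification and the finite termination proved in Section 7 are new.

### 1.1 Contributions

We work with fixed final time, compact constraints and the usual convexity assumption. Our results concern the exact optimal set of the linear program and the uniqueness of the state trajectory.

1. We prove that a polynomial selects a trajectory in every $G$-invariant problem with a unique invariant optimal measure if and only if the generalized Weyl group of the compact group $G$ is a finite reflection group (Corollary 6.5). A finite group satisfies this condition exactly when it is generated by reflections. The counterexamples use state constraints and nine additional states fixed by $G$.
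2. We deduce that there is a state-constrained polynomial control system for which *every* polynomial cost has a continuum of minimizers (Corollary 6.6).
3. We show that a random polynomial of degree $d$ determines a trajectory up to an error $O(1/d)$ (Proposition 7.1). The counterexamples show that this exponent cannot be improved.
4. For a nontrivial finite group $G\subset O(n)$ and a unique invariant optimal measure, we prove that fewer than $2\min(n,\log_2|G|)$ rounds with random exponential weights select a trajectory almost surely (Theorem 7.2).

We illustrate these results on standard groups and on a planar integrator.

## 2 Notations

- $G$ is a compact subgroup of $O(n)$, acting on $V=\mathbb R^n$. We write $Gv$ for the orbit of $v$, $G_v$ for its stabilizer, and $V^\Gamma$ for the fixed space of a subgroup $\Gamma$. Integrals over compact groups use the Haar probability measure.
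- On a product $\mathbb R^{n'}\times V$, the group acts on the second factor only, and $V$ is identified with $\{0\}\times V$.
- A map $Y$ is equivariant if $Y(gv)=gY(v)$ for all $g\in G$.
- A reflection is an orthogonal map whose fixed space is a hyperplane. The open chambers of a finite group generated by reflections are the components of the complement of the hyperplanes fixed by its reflections. The trivial group counts as such a group, with the whole space as its chamber.

## 3 Definitions and basic facts

Let $n'\ge0$. On the state space $\mathbb R^{n'}\times V$, consider

$$
\begin{aligned}
\rho:=\inf\ &\int_0^1h(t,x(t),u(t))\,dt+H(x(1))\\
\text{s.t. }&\dot x=f(x,u),\quad x(0)=x_0,\quad x(t)\in X,\quad u(t)\in U,\quad x(1)\in K .
\end{aligned}\tag{OCP}
$$

**Definition 3.1.** We call (OCP) a *$G$-problem* if the following conditions hold.

- The problem is feasible, the maps $f,h,H$ are polynomial, and the sets $K\subseteq X$ and $U\subset\mathbb R^m$ are compact and defined by finitely many polynomial inequalities.
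- For some continuous representation $\tau$ of $G$ on $\mathbb R^m$, the sets $X,K,U,\{x_0\}$ and the functions $h,H$ are invariant, and $f(gx,\tau(g)u)=gf(x,u)$.
- The velocity–cost set $\mathcal E(t,x)=\{(f(x,u),r): u\in U,\ r\ge h(t,x,u)\}$ is convex for all $(t,x)\in[0,1]\times X$.

For finite $G$ this is the setting of [2]. We put $L=\max_{X\times U}|f|$.

### 3.1 The linear program on measures

The relaxed problem minimizes $\int h\,d\mu+\int H\,d\mu_T$ over nonnegative measures $\mu$ on $[0,1]\times X\times U$ and $\mu_T$ on $K$ such that

$$
\int\phi(1,x)\,d\mu_T-\phi(0,x_0)=\int\big(\partial_t\phi+\langle\nabla_x\phi,f\rangle\big)\,d\mu\qquad\text{for all }\phi\in C^1 .
$$

The occupation measures of an admissible pair are $dt\,\delta_{x(t)}\delta_{u(t)}$ and $\delta_{x(1)}$. Let $\mathcal M$ be the set of solutions of the relaxed problem, and $\mathcal M^G$ the subset of invariant solutions. Let $\mathcal T$ be the set of optimal state trajectories of (OCP).

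**Definition 3.2.** A $G$-problem is *simple* if $\mathcal M^G$ is a singleton.

The next statement is classical. It combines Vinter's representation theorem [18], or the superposition principle [1, Theorem 8.2.1], with Filippov's existence and measurable selection theorems [19, Chapter 2].

**Proposition 3.3.** *For a $G$-problem, $\mathcal T$ is nonempty and compact in the uniform norm, and $\mathcal M$ is weak-$\star$ compact and contains the occupation measures of all optimal pairs. For each $(\mu,\mu_T)\in\mathcal M$ there is a probability measure $\eta$ on $\mathcal T$ such that the $(t,x)$-marginal of $\mu$ is $\int dt\,\delta_{x(t)}\,d\eta(x)$ and $\mu_T=\int\delta_{x(1)}\,d\eta(x)$.*

When $x(t)=y(t)$, the *splice* of $x$ and $y$ at time $t$ is the curve equal to $x$ before $t$ and to $y$ after $t$.

**Lemma 3.4.** *The set $\mathcal T$ is closed under splicing. If the problem is simple, then $y(t)\in Gx(t)$ for all $x,y\in\mathcal T$ and all $t$.*

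*Proof.* The splices of $(x,y)$ and of $(y,x)$ are admissible and their costs add up to $2\rho$, so both are optimal.

The $G$-averages of the occupation measures of $x$ and $y$ belong to $\mathcal M^G$, so they coincide if the problem is simple. Integrating the invariant function $(t,z)\mapsto\operatorname{dist}(z,Gx(t))$ against both gives $\int_0^1\operatorname{dist}(y(t),Gx(t))\,dt=0$. We conclude by continuity. ∎

### 3.2 The selection problem

For continuous functions $P(t,x,u)$ and $\tilde P(x)$, consider

$$
\min_{(\mu,\mu_T)\in\mathcal M}\ \int P\,d\mu+\int\tilde P\,d\mu_T. \tag{SEL}
$$

**Definition 3.5.** The pair $(P,\tilde P)$ *selects* $x\in\mathcal T$ if, for every solution of (SEL), the $(t,x)$-marginal of $\mu$ is $dt\,\delta_{x(t)}$.

If $P$ does not depend on $u$, Proposition 3.3 shows that this holds exactly when $x$ is the only minimizer over $\mathcal T$ of $\int_0^1P(t,x(t))\,dt+\tilde P(x(1))$. Once $x$ is known, an optimal control is obtained by minimizing $h(t,x(t),u)$ pointwise under the constraint $f(x(t),u)=\dot x(t)$.

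## 4 Techniques and properties for compact groups

We divide compact groups into two classes and prove one geometric property for each, in Lemmas 4.3 and 4.4.

We use the principal orbit theorem [4, Chapter IV.3] in the following form. There is a stabilizer $S$, unique up to conjugacy, such that every stabilizer contains a conjugate of $S$. Moreover, if $G_v=S$, then $S$ fixes every vector normal to $Gv$ at $v$. Put

$$
\Sigma=V^S,\qquad \Sigma_0=\{v\in\Sigma: G_v=S\},\qquad W=N_G(S)/S,
$$

where $N_G(S)$ is the normalizer of $S$. Every orbit meets $\Sigma$. The *generalized Weyl group* $W$ is a compact Lie group, which acts faithfully on $\Sigma$ and freely on $\Sigma_0$.

**Definition 4.1.** The group $G$ is *of reflection type* if $W$ is finite and generated by reflections of $\Sigma$.

If $G$ is finite, then $S=\{1\}$, $\Sigma=V$ and $W=G$. The following facts belong to the reduction theory of [12, 8]. A proof is included in Appendix A.

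**Lemma 4.2.**

1. *The values at $v\in V$ of the equivariant polynomial maps $V\to V$ form the space $V^{G_v}$.*
2. *For $a,b\in\Sigma$, we have $\operatorname{dist}(Ga,Gb)=\operatorname{dist}(Wa,Wb)$.*
3. *If $W$ is finite, every $v\in\Sigma$ with $W_v=\{1\}$ belongs to $\Sigma_0$.*

### 4.1 Folding onto a chamber

**Lemma 4.3.** *Let $G$ be of reflection type and let $C\subseteq\Sigma$ be a closed chamber of $W$. Each orbit $Gv$ meets $C$ in exactly one point $v^+$, and the map $v\mapsto v^+$ is $1$-Lipschitz. For $a\in C$ we have $\langle a,v\rangle\le\langle a,v^+\rangle$. If $a$ lies in the open chamber, equality implies $v=v^+$.*

*Proof.* Every orbit meets $\Sigma$, hence $C$. For $a,b\in C$ it is known that $\operatorname{dist}(Wa,Wb)=|a-b|$, see [15, Lemma 8]. By Lemma 4.2, $\operatorname{dist}(Ga,Gb)=|a-b|$. This gives the uniqueness of $v^+$, the Lipschitz bound, and $|a-v^+|\le|a-v|$. Since $|v|=|v^+|$, the last estimate is the claimed inequality.

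In the equality case, the linear form $\langle\cdot,v^+-v\rangle$ is nonnegative on $C$ and vanishes at an interior point, so it vanishes on $\Sigma$. Then $|v|^2=|v^+|^2+|v-v^+|^2$, and $v=v^+$. ∎

### 4.2 Winding curves

**Lemma 4.4.** *If $G$ is not of reflection type, there are an integer $p\ge2$, an element $\sigma\in N_G(S)\setminus S$ and a trigonometric polynomial $c:\mathbb R\to\Sigma_0$ such that $c(\theta+2\pi/p)=\sigma c(\theta)$ for all $\theta$.*

*Proof.* If $W$ is infinite, it contains a circle subgroup $(R_\theta)_{\theta\in\mathbb R/2\pi\mathbb Z}$. Take $c(\theta)=R_\theta v$ with $v\in\Sigma_0$, take $p=2$, and let $\sigma$ represent $R_\pi$.

Suppose that $W$ is finite. Its reflections generate a proper normal subgroup $W_0$, whose open chambers are permuted by $W$. Let $C^\circ$ be one of them and $\Gamma$ its stabilizer in $W$. Since $W_0$ is transitive on chambers, $\Gamma$ is nontrivial. It contains no reflection, because a reflection sends $C^\circ$ to the other side of its hyperplane.

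Choose $\sigma\in\Gamma\setminus\{1\}$ whose fixed space $Z\subset\Sigma$ has maximal dimension. Replacing $\sigma$ by a nontrivial power does not change $Z$, so we may assume that its order $p$ is prime. Averaging a point of the convex set $C^\circ$ over $\Gamma$ shows that $Z\cap C^\circ\ne\emptyset$. This set is open in $Z$, so it contains a point $v$ such that $W_v$ fixes $Z$ pointwise.

We have $W_v\subseteq\Gamma$. By maximality, each nontrivial element of $W_v$ has fixed space exactly $Z$. Hence $W_{v+e}=\{1\}$ for all small nonzero $e\in\Sigma\cap Z^\perp$, and $v+e\in\Sigma_0$ by Lemma 4.2.

As $\sigma$ is not a reflection, $\dim(\Sigma\cap Z^\perp)\ge2$. This space therefore contains a plane on which $\sigma$ is a rotation of order $p$. Replacing $\sigma$ by a power again, we may assume that the angle is $2\pi/p$ in an orthonormal basis $(e_1,e_2)$ of that plane. Take $c(\theta)=v+\varepsilon(\cos\theta\,e_1+\sin\theta\,e_2)$ with $\varepsilon$ small, and lift $\sigma$ to $N_G(S)$. ∎

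## 5 Selection by a linear form when the group is of reflection type

For a state $x=(x',v)\in\mathbb R^{n'}\times V$, write $x^+=(x',v^+)$.

**Theorem 5.1.** *Let $G$ be of reflection type, let $C$ be a closed chamber, and let $a$ lie in the corresponding open chamber.*

- *In every $G$-problem, $x\in\mathcal T$ implies $x^+\in\mathcal T$. Hence the linear state constraints $x(t)\in\mathbb R^{n'}\times C$ can be added without changing $\rho$.*
- *In every simple $G$-problem, exactly one optimal trajectory satisfies these constraints. It is selected by $P=-\langle a,x\rangle$ and $\tilde P=0$.*

*Proof.* Replacing $V$ by the state space and $C$ by $\mathbb R^{n'}\times C$, we may assume that $n'=0$. Let $(x,u)$ be an optimal pair. The curve $x^+$ is Lipschitz, starts at $x_0$, stays in $X$ and ends in $K$.

Fix $t\in(0,1)$ at which $x^+$ is differentiable and $\dot x(t)=f(x(t),u(t))$. Choose $g\in G$ with $gx(t)=x^+(t)$. For $b\in C$, the function $s\mapsto\langle b,x^+(s)-gx(s)\rangle$ is nonnegative by Lemma 4.3 and vanishes at $t$. Its derivative at $t$ is therefore zero. Since $C$ spans $\Sigma$, the vector $\dot x^+(t)$ is the orthogonal projection of $g\dot x(t)$ on $\Sigma$. This projection is the average over $S$, and $S$ fixes $x^+(t)$, so

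$$
\dot x^+(t)=\int_S kg\,\dot x(t)\,dk=\int_S f\big(x^+(t),\tau(kg)u(t)\big)\,dk .
$$

By invariance, $h(t,x^+(t),\tau(kg)u(t))=h(t,x(t),u(t))$ for all $k\in S$. Convexity then gives

$$
\big(\dot x^+(t),\,h(t,x(t),u(t))\big)\in\mathcal E(t,x^+(t)).
$$

By Filippov's selection theorem, $x^+$ is generated by a measurable control of cost at most $\rho$. This proves the first claim.

If the problem is simple, Lemma 3.4 shows that $x^+$ is the same curve for all $x\in\mathcal T$. By Lemma 4.3, it is the only maximizer of $\int_0^1\langle a,x(t)\rangle\,dt$ over $\mathcal T$. ∎

## 6 The other groups: how to hide a symmetry from the moments

**Theorem 6.1.** *Assume that $G$ is not of reflection type, and let $\nu\ge1$ be an integer. There is a simple $G$-problem with $n'=9$, dynamics $\dot x=u$ and a running cost convex quadratic in $u$, and there is $\delta>0$, such that the following holds for every $x\in\mathcal T$ and every $d\ge1$.*

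- *A continuum of optimal trajectories have occupation measures with the same moments as those of $x$, up to degree $d$.*
- *One of them is at uniform distance at least $\delta\,d^{-1-1/\nu}$ from $x$.*

*In particular, for all polynomials $P,\tilde P$, Problem (SEL) is solved by the occupation measures of a continuum of trajectories. The same is true after any finite number of successive polynomial minimizations.*

The optimal trajectories will consist of infinitely many loops, each of which can be moved by $G$ independently of the others. We arrange that moments of low degree cannot distinguish a late loop from its image under $\sigma$. Throughout this section, $p,\sigma,c$ are given by Lemma 4.4.

### 6.1 Band-limited loops

Define

$$
E(s)=\frac{\cosh1-\cos s}{\pi\sinh 1\,(1+s^2)} .
$$

The numerator vanishes at $\pm i$, so $E$ is entire of exponential type $1$. On $\mathbb R$ it is even and positive, with $\int E=1$ and $|E|+|E'|=O((1+s^2)^{-1})$. Set

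$$
\beta(s,\theta)=\big(1,\ s,\ \cos s,\ \sin s,\ \cos p\theta,\ \sin p\theta,\ c(\theta)\big)\in\mathbb R^6\times V ,
$$

so that $\beta(s,\theta+2\pi/p)=\sigma\beta(s,\theta)$.

For $j\ge0$, let $t_j=1-2^{-j}$ and $I_j=[t_j,t_{j+1}]$. Let $\ell_j=2^{-j-1}$ be the length of $I_j$, let $m_j$ be its midpoint, and put $\omega_j=\ell_j^{-\nu}$. We parametrize the interior of $I_j$ by $s\in\mathbb R$ and define the $j$-th loop by

$$
t=t_j+\ell_j\int_{-\infty}^sE,\qquad \xi_j(t)=\ell_j^{\nu+1}E(s)^2\,\beta(s,\omega_js). \tag{1}
$$

Since $dt/ds=\ell_jE$, we have

$$
\dot\xi_j=\ell_j^{\nu}\,\big(2E'\beta+E\,\partial_s\beta\big)+E\,\partial_\theta\beta ,\tag{2}
$$

evaluated at $(s,\theta)=(s,\omega_js)$. Thus the curves $\xi_j$ have a common Lipschitz constant, and they extend by $0$ to the ends of $I_j$. The midpoint corresponds to $s=0$, so

$$
\xi_j(m_j)=\bar\xi(\ell_j),\qquad\text{where }\ \bar\xi(\ell)=\ell^{\nu+1}E(0)^2\beta(0,0).
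$$

**Lemma 6.2.** *If $Q$ is a polynomial of degree at most $d$ and $\omega_j>3d+1$, then*

$$
\int_{I_j}Q(t,\sigma\xi_j,\sigma\dot\xi_j)\,dt=\int_{I_j}Q(t,\xi_j,\dot\xi_j)\,dt .
$$

*Proof.* Treat $\theta$ as an independent variable in (1) and (2). Then $t$ and all coordinates of $\xi_j$ and $\dot\xi_j$ are trigonometric polynomials in $\theta$. Their coefficients are entire functions of $s$, of exponential type at most $3$ and bounded on $\mathbb R$. Hence $Q(t,\xi_j,\dot\xi_j)$ is a finite sum $\sum_{l\in\mathbb Z}B_l(s)e^{il\theta}$, where each $B_l$ is entire, of type at most $3d$ and bounded on $\mathbb R$.

Applying $\sigma$ shifts $\theta$ by $2\pi/p$. The two integrals are therefore the values at $\varphi=2\pi/p$ and $\varphi=0$ of

$$
\ell_j\sum_l e^{il\varphi}\int_{\mathbb R}B_l(s)E(s)\,e^{il\omega_js}\,ds .
$$

The function $B_lE$ belongs to $L^1\cap L^2$ and has type at most $3d+1$. By the Paley–Wiener theorem [17, Theorem 19.3], its Fourier transform vanishes outside $[-3d-1,3d+1]$. Only the term $l=0$ remains, and it does not depend on $\varphi$. ∎

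**Lemma 6.3.** *There are an invariant polynomial $q(\xi)$ and a polynomial map $F(\ell,\xi)$, equivariant in $\xi$, such that in the interior of every $I_j$,*

$$
q(\xi_j)\ne0\qquad\text{and}\qquad q(\xi_j)\,\dot\xi_j=F(\ell_j,\xi_j).
$$

*Proof.* By Lemma 4.2 and compactness, there are finitely many equivariant polynomial maps $Y_i$ such that the vectors $Y_i(c(\theta))$ span $\Sigma$ for every $\theta$. The operator $A(\theta)=\sum_iY_i(c)Y_i(c)^{\top}$ on $\Sigma$ is then positive definite. Put

$$
\kappa=\det A>0,\qquad b_i=\langle Y_i(c),\operatorname{adj}(A)\,c'\rangle,\qquad\text{so that}\quad\kappa\,c'=\sum_ib_iY_i(c).
$$

Shifting $\theta$ by $2\pi/p$ multiplies $c'$ and $Y_i(c)$ by $\sigma$, and conjugates $A$ by $\sigma$. Hence the trigonometric polynomials $\kappa$ and $b_i$ have period $2\pi/p$. They are therefore polynomials in $(\cos p\theta,\sin p\theta)$.

Now $\beta$ equals $\xi_j$ divided by its first coordinate, which is positive. The functions $E$ and $E'$ are rational in $(s,\cos s,\sin s)$, with powers of $1+s^2$ as denominators. Thus (2) expresses $\dot\xi_j$ as an equivariant rational function of $(\ell_j,\xi_j)$. Its denominators involve only the first six coordinates of $\xi_j$, and they do not vanish in the interior of $I_j$. Clearing them gives $q$ and $F$. ∎

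### 6.2 A piecewise affine clock

The system must know the current value of $\ell_j$. We encode it in three states which are affine in $t$ on each $I_j$, so that Lemma 6.2 still applies.

With indices taken modulo $3$, define $\lambda^\star:[0,1]\to\mathbb R^3$ by $\lambda^\star(1)=0$ and, on $I_j$,

$$
\lambda^\star_j=2(t_{j+1}-t),\qquad\lambda^\star_{j+1}=t-t_j,\qquad\lambda^\star_{j+2}=0 .
$$

This curve is Lipschitz. In the interior of $I_j$, the product $\lambda^\star_i\lambda^\star_{i+1}$ is nonzero exactly when $i\equiv j$, and

$$
\lambda^\star_{j+1}+\tfrac12\lambda^\star_j=\ell_j,\qquad\lambda^\star_{j+1}-\tfrac12\lambda^\star_j=2(t-m_j). \tag{3}
$$

**Lemma 6.4.** *The curve $\lambda^\star$ is the only Lipschitz curve starting at $(1,0,0)$ which satisfies $\lambda_i\ge0$, $\lambda_0\lambda_1\lambda_2=0$ and, almost everywhere,*

$$
\dot\lambda_0+\dot\lambda_1+\dot\lambda_2=-1,\qquad\lambda_i\big(\dot\lambda_{i+1}-\tfrac12\dot\lambda_{i-1}-1\big)=0\quad(i=0,1,2). \tag{4}
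$$

*Proof.* Substitution shows that $\lambda^\star$ is a solution. Suppose that a solution $\lambda$ agrees with $\lambda^\star$ at $t_j$, where only $\lambda_j$ is nonzero. As long as $\lambda_j>0$, we have $\lambda_{j+1}-\frac12\lambda_{j-1}=t-t_j$ and $\lambda_{j+1}\lambda_{j-1}=0$. Nonnegativity forces $\lambda_{j+1}=t-t_j$ and $\lambda_{j-1}=0$. The first equation then gives $\lambda_j=2(t_{j+1}-t)$. So $\lambda=\lambda^\star$ on $I_j$, and we conclude by induction. ∎

### 6.3 The control problem and proof of Theorem 6.1

The state is $x=(\lambda,\xi)\in\mathbb R^3\times(\mathbb R^6\times V)$, with dynamics $\dot x=u=(u^\lambda,u^\xi)$ and initial point $x_0=((1,0,0),0)$. For a sequence $\mathbf g=(g_j)\in G^{\mathbb N}$, put

$$
x^{\mathbf g}=(\lambda^\star,g_j\xi_j)\ \text{ on }I_j,\qquad x^{\mathbf g}(1)=0 .
$$

These curves have a common Lipschitz constant. Choose $R$ larger than all $\|x^{\mathbf g}\|_\infty$ and $\|\dot x^{\mathbf g}\|_\infty$.

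Let $\Pi$ be the polynomial map formed by a finite set of generators of the invariant polynomials on $\mathbb R^6\times V$. Since $G$ is compact, $\Pi$ separates orbits. Let $\Lambda$ be a common Lipschitz constant of the curves $\Pi\circ\xi_j$.

We take $U=\{|u|\le R\}$. The set $X=K$ is defined by $|x|\le R$, $\lambda_i\ge0$, $\lambda_0\lambda_1\lambda_2=0$ and, for $i=0,1,2$,

$$
\lambda_i\lambda_{i+1}\Big(\Lambda^2\big(\lambda_{i+1}-\tfrac12\lambda_i\big)^2-\big|\Pi(\xi)-\Pi\big(\bar\xi(\lambda_{i+1}+\tfrac12\lambda_i)\big)\big|^2\Big)\ge0. \tag{5}
$$

The costs are $H=0$ and $h=|\mathbf e(x,u)|^2$, where the vector $\mathbf e$ collects, for $i=0,1,2$, the expressions

$$
u^\lambda_0+u^\lambda_1+u^\lambda_2+1,\qquad\lambda_i\big(u^\lambda_{i+1}-\tfrac12u^\lambda_{i-1}-1\big),\qquad\lambda_i\lambda_{i+1}\big(q(\xi)u^\xi-F(\lambda_{i+1}+\tfrac12\lambda_i,\xi)\big).
$$

The data are invariant with $\tau(g)=g$, and $\mathbf e$ is affine in $u$. By (3) and Lemmas 6.3 and 6.4, each $x^{\mathbf g}$ is admissible with cost $0$. We have therefore defined a $G$-problem with $\rho=0$.

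*Step 1: the optimal trajectories are the curves $x^{\mathbf g}$.* Let $(\lambda,\xi)$ be optimal. Then $\mathbf e=0$ almost everywhere, and $\lambda=\lambda^\star$ by Lemma 6.4. At $t=m_j$, (3) and (5) give $\Pi(\xi(m_j))=\Pi(\xi_j(m_j))$. So $\xi(m_j)=g_j\xi_j(m_j)$ for some $g_j\in G$.

Consider the set of interior points of $I_j$ where $\xi=g_j\xi_j$. It is nonempty and relatively closed. It is also open, because near such a point both curves solve the smooth equation $\dot\xi=F(\ell_j,\xi)/q(\xi)$. Hence $\xi=g_j\xi_j$ on $I_j$.

*Step 2: the problem is simple.* At a state $x^{\mathbf g}(t)$ with $t$ interior to $I_j$, the equation $\mathbf e=0$ has a unique solution $u$. For $u^\xi$ this holds because $q\ne0$. For $u^\lambda$, the homogeneous system reads

$$
u^\lambda_{j+2}=\tfrac12u^\lambda_j,\qquad u^\lambda_{j+1}=\tfrac12u^\lambda_{j+2},\qquad u^\lambda_0+u^\lambda_1+u^\lambda_2=0,
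$$

and has only the zero solution.

Every optimal measure $\mu$ is carried by $\{\mathbf e=0\}$, so it is determined by its $(t,x)$-marginal. By Proposition 3.3, each element of $\mathcal M$ is thus a mixture of occupation measures of curves $x^{\mathbf g}$. The $G$-average of these occupation measures does not depend on $\mathbf g$, as one sees on each $I_j$ from the invariance of Haar measure. Hence $\mathcal M^G$ is a singleton.

*Step 3: equal moments.* All the curves $x^{\mathbf g}$ end at $0$. On $I_j$, the clock $\lambda^\star$ is affine. So, if $\deg P\le d$, the polynomial

$$
Q(t,\xi,w)=P\big(t,\ (\lambda^\star(t),g_j\xi),\ (\dot\lambda^\star,g_jw)\big)
$$

has degree at most $d$. By Lemma 6.2, we may replace $g_j$ by $g_j\sigma$, for any set of indices $j$ with $\omega_j>3d+1$, without changing any moment of degree at most $d$. Since $\sigma c(0)\ne c(0)$, different sets of indices give different curves. This proves the first claim.

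The smallest such $j$ satisfies $\omega_j\le2^\nu(3d+1)$. Changing that loop moves $x(m_j)$ by

$$
\omega_j^{-1-1/\nu}\,E(0)^2\,|\sigma c(0)-c(0)|,
$$

which proves the second claim.

Finally, suppose that a mixture of occupation measures survives finitely many successive linear minimizations over $\mathcal M$. By induction on the number of rounds, almost every term of the mixture survives too. When the costs are polynomials, survival depends on finitely many moments. The first claim then provides a continuum of surviving trajectories. ∎

### 6.4 Consequences

Theorems 5.1 and 6.1 together give the classification.

**Corollary 6.5.** *For a compact group $G\subset O(n)$, the following are equivalent.*

1. *$G$ is of reflection type.*
2. *One linear form selects a trajectory in every simple $G$-problem.*
3. *In every simple $G$-problem, some pair of polynomials selects a trajectory.*

In particular, [2, Assumption 6] can be impossible to satisfy, even for a group of order two and a unique invariant optimal measure.

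**Corollary 6.6.** *There is a polynomial control-affine system, with fixed initial point and final time, controls in a ball and a compact semialgebraic state constraint, for which every polynomial cost $\int_0^1P(t,x,u)\,dt+\tilde P(x(1))$ has a continuum of minimizing trajectories.*

*Proof.* Take $G=\{\pm\mathrm{Id}\}$ on $\mathbb R^2$ in the construction above. Add a state $z$ with $\dot z=\mathbf e(x,u)$ and the constraint $z=0$. The admissible trajectories are now exactly the curves $(x^{\mathbf g},0)$. A polynomial cost is continuous in $\mathbf g$ on the compact space $G^{\mathbb N}$, so it attains its minimum. Step 3 applies to any minimizer. ∎

## 7 Recovery of trajectories without reflections

We give two substitutes for Theorem 5.1. The first keeps polynomial costs and is approximate. The second is exact, for finite groups, and uses exponential weights.

### 7.1 Approximate selection by polynomials

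**Proposition 7.1.** *Consider a $G$-problem, not necessarily simple, and let $d\ge1$. For almost all vectors $a_0,\dots,a_{d-1},b$ of the state space, any two minimizers $x,y$ over $\mathcal T$ of*

$$
\sum_{i=0}^{d-1}\int_0^1t^i\langle a_i,x(t)\rangle\,dt+\langle b,x(1)\rangle
$$

*satisfy $\|x-y\|_\infty\le\pi L/(2d+2)$.*

*Proof.* The minimal value is a finite concave function of $(a_0,\dots,a_{d-1},b)$, hence differentiable almost everywhere. For each minimizer $x$, the vectors $\int_0^1t^ix\,dt$ and $x(1)$ form a supergradient. At a point of differentiability they are therefore the same for $x$ and $y$.

Let $e$ be a unit vector and $\psi=\langle e,x-y\rangle$. This function is $2L$-Lipschitz, vanishes at $0$ and $1$, and is orthogonal to the polynomials of degree less than $d$. Extend $\Psi(s)=\psi((1-\cos s)/2)$ from $[0,\pi]$ to an odd $2\pi$-periodic function, which is $L$-Lipschitz. Since $\sin(ks)/\sin s$ is a polynomial of degree $k-1$ in $\cos s$, the Fourier coefficients of $\Psi$ of order at most $d$ vanish.

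For such a function, the Bohr–Favard inequality [7, Chapter 7] states that $\|\Psi\|_\infty\le\frac{\pi}{2(d+1)}\|\Psi'\|_\infty$. The claim follows. ∎

Since $\nu$ is arbitrary in Theorem 6.1, the rate $d^{-1}$ cannot be replaced by $d^{-1-\varepsilon}$ for any group which is not of reflection type. This remains true for simple problems and for the best choice of polynomials of degree $d$.

### 7.2 Exact selection by exponential weights

Let $G$ be finite and nontrivial. The *depth* of a stabilizer $\Gamma$ is the largest $k$ for which there is a chain $\Gamma_0\subsetneq\dots\subsetneq\Gamma_k=\Gamma$ of stabilizers of points of $V$. Both $\{1\}$ and $G$ are stabilizers. Let $D$ be the depth of $G$. Along a chain, the orders at least double and the fixed spaces strictly decrease, so

$$
1\le D\le\min(n,\log_2|G|).
$$

**ALGORITHM.** Start from $\mathcal T_0=\mathcal T$. For $r=1,\dots,2D-1$:

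1. Draw $(\alpha_r,a_r)\in\mathbb R\times V$ independently, from a law with a density.
2. Let $\mathcal T_r$ be the set of minimizers over $\mathcal T_{r-1}$ of $\int_0^1e^{\alpha_rt}\langle a_r,x(t)\rangle\,dt$.

By Proposition 3.3, the same minimizations over $\mathcal M$ leave exactly the optimal measures whose $(t,x)$-marginal is a mixture of curves of $\mathcal T_r$.

**Theorem 7.2.** *For a nontrivial finite group $G$ and a simple $G$-problem, $\mathcal T_{2D-1}$ is almost surely a singleton. More precisely, this holds when each $(\alpha_r,a_r)$ avoids a null set depending on the problem and on the previous draws.*

Each $\mathcal T_r$ is nonempty and compact. It is closed under splicing, by induction and the argument of Lemma 3.4. We call *gap* of $\mathcal T_r$ a connected component of $\{t:x(t)\ne y(t)\}$, where $x,y\in\mathcal T_r$. The proof removes the gaps in order of depth.

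**Lemma 7.3.** *Let $\mathcal I$ be a countable family of nondegenerate intervals, to each of which $\mathcal T_{r-1}$ has finitely many restrictions. For almost every $(\alpha_r,a_r)$, no gap of $\mathcal T_r$ is contained in an interval of $\mathcal I$.*

*Proof.* Let $x|_I\ne z|_I$ be two restrictions to some $I\in\mathcal I$. By Lemma 3.4, $x-z$ takes values in $V$. The function

$$
(\alpha,a)\mapsto\int_Ie^{\alpha t}\langle a,x-z\rangle\,dt
$$

is analytic, and it is not identically zero by injectivity of the Laplace transform. There are countably many such functions. Take $(\alpha_r,a_r)$ outside the union of their zero sets.

Suppose that $J\subseteq I$ is a gap between $x,y\in\mathcal T_r$. By splicing, the curve $z$ equal to $y$ on $J$ and to $x$ elsewhere belongs to $\mathcal T_r$. Then $x|_I\neq z|_I$, while the integral above vanishes at $(\alpha_r,a_r)$. This is a contradiction. ∎

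*Proof of Theorem 7.2.* By Lemma 3.4, the orbit $Gx(t)$ does not depend on $x\in\mathcal T$. Neither does the set

$$
\Omega_k=\{t\in[0,1]:G_{x(t)}\text{ has depth at most }k\}.
$$

Given $t_*\in[0,1]$, choose a compact interval $I(t_*)$ which is a neighborhood of $t_*$ in $[0,1]$, so short that distinct points of $Gx(t_*)$ are more than $2L|I(t_*)|$ apart. The Lipschitz bound gives, for $x,y\in\mathcal T$, $g\in G$ and $t\in I(t_*)$,

$$
y(t)=gx(t)\ \Longrightarrow\ y(t_*)=gx(t_*). \tag{6}
$$

Taking $y=x$ shows that $G_{x(t)}\subseteq G_{x(t_*)}$. Hence $\Omega_k$ is open in $[0,1]$. We prove the following property by induction on $k\le D-1$:

$$
\mathcal T_{2k}\text{ has finitely many restrictions to each component of }\Omega_k. \tag{$H_k$}
$$

On $\Omega_0$ the stabilizers are trivial. The element $g(t)$ such that $y(t)=g(t)x(t)$ is therefore unique, and it is locally constant by (6). This proves $(H_0)$.

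Assume $(H_k)$. By Lemma 7.3, no gap of $\mathcal T_{2k+1}$ lies in $\Omega_k$. If $k=D-1$, the proof is complete: outside $\Omega_{D-1}$ the stabilizer is $G$ and all trajectories coincide, so $\mathcal T_{2D-1}$ has no gap at all.

Otherwise, let $t_*\in\Omega_{k+1}$, and let $x,y\in\mathcal T_{2k+1}$ agree at both ends of $I(t_*)$. By (6), $x(t_*)=y(t_*)$. Suppose that $y(t)=gx(t)\ne x(t)$ for some $t\in I(t_*)$. Then (6) gives $g\in G_{x(t_*)}\setminus G_{x(t)}$. So $G_{x(t)}\subsetneq G_{x(t_*)}$, and $t\in\Omega_k$. A gap between $x$ and $y$ which meets $I(t_*)$ is contained in $I(t_*)$, so it would lie in $\Omega_k$. This is impossible.

Thus a curve of $\mathcal T_{2k+1}$ is determined on $I(t_*)$ by its two end values, for which there are at most $|G|^2$ choices. By a finite covering, $\mathcal T_{2k+1}$ has finitely many restrictions to each compact subinterval of $\Omega_{k+1}$.

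Apply Lemma 7.3 to the compact subintervals of $\Omega_{k+1}$ with rational ends. Every compact subinterval lies in one of them, so it contains no gap of $\mathcal T_{2k+2}$. On such a subinterval a curve of $\mathcal T_{2k+2}$ is determined by its end values, so there are at most $|G|^2$ restrictions. Finitely many curves which differ on a component of $\Omega_{k+1}$ already differ on one compact subinterval. The same bound therefore holds on each component, which proves $(H_{k+1})$. ∎

**Remark 7.4.** Each weight can be generated by one additional state, with $\dot z_r=\alpha_rz_r$ and $z_r(0)=1$. The cost of round $r$ is then the quadratic polynomial $z_r\langle a_r,x\rangle$. This is consistent with Theorem 6.1, because these states are drawn after the problem has been fixed. For a group of prime order we have $D=1$, so one state and one round suffice.

## 8 Examples

### 8.1 Some standard groups

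The classification depends on the action, and not only on the abstract group.

| Action | $W$ | Reflection type |
|---|---|---|
| $\{\pm1\}$ on $\mathbb R$ (integrator of [2]) | $G$ | yes |
| $\{\mathrm{Id},\operatorname{diag}(-1,-1,1)\}$ on $\mathbb R^3$ (qubit of [2]) | $G$ | no |
| Permutations of $N\ge2$ agents with scalar states | $G$ | yes |
| Permutations of $N\ge2$ agents with states in $\mathbb R^k$, $k\ge2$ | $G$ | no |
| $SO(2)$ on $\mathbb R^2$ | $G$ | no |
| $O(2)$ on $\mathbb R^2$, or $SO(3)$ on $\mathbb R^3$ | $\{\pm1\}$ on a line | yes |
| Unitary conjugation of Hermitian matrices | permutations of the diagonal | yes |

A negative entry concerns the worst problem with that symmetry. When $\mathcal T$ is finite, Proposition 7.1 shows that some polynomial does select a trajectory. The next example shows that its degree cannot be bounded in terms of the group and the dimension.

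### 8.2 A planar integrator with two optimal trajectories

Let $G=\{\pm\mathrm{Id}\}$ act on $\mathbb R^2$, with $n'=0$. Fix integers $d\ge1$ and $j>3d+1$, and define

$$
t=\frac{1-\cos s}{2},\qquad\gamma(t)=\sin^2s\,\big(\sin js,\ \sin(j+1)s\big),\qquad s\in[0,\pi].
$$

The coordinates of $\gamma$ and $\dot\gamma$ are odd trigonometric polynomials in $s$, with frequencies within $3$ of $\pm j$. Hence $\gamma\gamma^\top$ and $\dot\gamma\gamma^\top$ are polynomials in $t$. Take $\dot x=u$, $x_0=0$, $H=0$, large discs for $X=K$ and $U$, and

$$
h(t,x,u)=\big|xx^\top-\gamma\gamma^\top\big|^2+\big|\,|\gamma|^2u-\dot\gamma\gamma^\top x\,\big|^2 ,
$$

where the first norm is the Frobenius norm. Since $\gamma$ vanishes only at $t=0$ and $t=1$, we have $\mathcal T=\{\pm\gamma\}$. The problem is simple, by the argument of Step 2 in Section 6.3.

Consider a monomial of degree at most $d$ which is odd in $(x,u)$. Evaluate it along $\gamma$ and multiply by $dt/ds=\frac12\sin s$. The result is an even trigonometric polynomial whose frequencies lie within $3d+1$ of odd multiples of $j$. It has no constant term, so its integral over $[0,\pi]$ vanishes.

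Thus $\gamma$ and $-\gamma$ share all their moments up to degree $d$, and no polynomial of that degree selects either of them. The degree of $h$ grows with $d$ here, whereas in Theorem 6.1 a single problem defeats all degrees.

## 9 Conclusion

For simple $G$-problems, polynomial symmetry breaking obeys a dichotomy. Either one linear form works for every problem, or some problem admits no selecting polynomial at all. The first case occurs exactly for groups of reflection type. For finite groups, a bounded number of random exponential weights restores exact selection.

We do not know whether the state constraints and the additional states can be removed from Theorem 6.1, nor whether Theorem 7.2 extends to groups of positive dimension. The behavior of these selection rules at a finite relaxation order has not been studied here.

## Appendix A. Proof of Lemma 4.2

*First claim.* The values in question form a linear subspace of $V^{G_v}$. Given $b\in V^{G_v}$, the map $gv\mapsto gb$ is well defined and continuous on $Gv$. Approximate it uniformly within $\varepsilon$ by a polynomial map $Y_0$. Then $Y(w)=\int_Gg^{-1}Y_0(gw)\,dg$ is an equivariant polynomial map with $|Y(v)-b|\le\varepsilon$. The subspace is thus dense in $V^{G_v}$, hence equal to it.

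*Second claim.* We first show that $\Sigma_0$ is dense in $\Sigma$. Fix $v_0\in\Sigma_0$, and choose equivariant polynomial maps whose values at $v_0$ form a basis of $\Sigma$. They map $\Sigma$ into itself, and their values form a basis of $\Sigma$ outside the zero set of a nonzero polynomial on $\Sigma$. At such a point $v$, the group $G_v$ fixes this basis. It therefore fixes $v_0$, and $G_v=S$.

By continuity, we may now assume that $a,b\in\Sigma_0$. Let $gb$ be a point of $Gb$ nearest to $a$. The function $k\mapsto\langle ka,gb\rangle$ on $G$ is maximal at the identity, so $gb$ is normal to $Ga$ at $a$. Hence $S$ fixes $gb$, that is, $S\subseteq gSg^{-1}$. These compact Lie groups have the same dimension and the same number of components, so they are equal. Thus $g\in N_G(S)$ and $gb\in Wb$, which proves the claim.

*Third claim.* Let $e\in\Sigma$. For small $\varepsilon>0$, the $W$-orbits of $v+\varepsilon e$ and $v-\varepsilon e$ are at distance $2\varepsilon|e|$, because $W$ is finite and $W_v=\{1\}$. By the second claim, every $k\in G_v$ satisfies $|ke+e|\ge2|e|$, which forces $ke=e$. So $G_v$ fixes $\Sigma$ pointwise, and $G_v=S$. ∎
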